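# Sharp Last-Iterate Rates for the Projected Decentralized Stochastic Subgradient Method on Every Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Yin, Dai, and Wang recently proved that cooldown stepsizes give the projected decentralized stochastic subgradient (PDSG) method last-local-iterate rates $O(1/\sqrt T)$ and $O(1/T)$. Their constants grow polynomially with the number of nodes and the inverse spectral gap. We determine the correct dependence on the network. It is given by a profile $\Lambda(T)$, the largest mean deviation of a bounded function on the nodes whose Dirichlet energy is at most $1/T$. Let $\varepsilon_T=L\Lambda(T)+G/\sqrt T$, where $L$ bounds the subgradients and $G^2$ bounds the second moment of the oracle. Once $T$ exceeds $G^2/L^2$ and exceeds the mixing time by a logarithmic factor, an explicit schedule gives every node expected error $O(R\varepsilon_T)$ for convex problems with initial distance $R$, and $O(\varepsilon_T^2/\mu)$ for $\mu$-strongly convex problems. The constants are universal. On every network whose smallest eigenvalue is bounded away from $-1$, no stepsize schedule improves either order. In the strongly convex case the optimal schedule depends only on $\mu$ and $T$.

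**Key words.** decentralized optimization, stochastic subgradient method, last iterate, cooldown stepsize, weak Poincaré inequality, lower bounds

**MSC codes.** 90C15, 90C25, 65K05, 60J10

## 1. Introduction

Suppose that $n\ge2$ nodes are linked by a fixed connected undirected graph, and that node $i$ holds a convex function $f_i:\mathbb R^p\to\mathbb R$, which need not be differentiable. The nodes cooperate to solve
$$
\min_{z\in\Omega}F(z):=\frac1n\sum_{i=1}^nf_i(z), \tag{1.1}
$$
where $\Omega$ is closed and convex. We assume that a minimizer $z^*$ exists and put $F^*=F(z^*)$. The PDSG method [13, 19] iterates
$$
x_i^{t+1}=\mathcal P_\Omega\Big[\sum_{j=1}^nW_{ij}x_j^t-\alpha_tg_i^t\Big],\qquad t=1,\dots,T. \tag{1.2}
$$
Here $W$ is a mixing matrix, $\mathcal P_\Omega$ is the Euclidean projection, and $g_i^t$ is a stochastic subgradient of $f_i$ at $x_i^t$. The stepsizes $\alpha_t$ are deterministic and shared by the nodes. Node $i$ returns its last iterate $x_i^{T+1}$.

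Wu, Yin, Dai, and Wang [25, Theorem 4.10] showed that multistage cooldown stepsizes make this output optimal in its dependence on $T$. Their bounds are much less precise about the network. Let $1-\sigma$ be the spectral gap. For the dyadic schedule, the consensus constant in [25, Appendix B] has order at least $nG^2(1-\sigma)^{-5}$ in the convex case and $nG^2(1-\sigma)^{-6}$ in the strongly convex case. On a ring, the resulting strongly convex bound is of order $n^{13}/T$.

This paper answers the following question: *on a given network, what is the smallest worst-case error that any stepsize schedule can guarantee at the last iterate of every node?*

**Contributions.** We introduce a network profile $\Lambda(T)$ (Definition 2.3) and set
$$
\varepsilon_T:=L\Lambda(T)+\frac G{\sqrt T}. \tag{1.3}
$$
Let $\ell$ be the mixing time of $W$, and suppose $T\ge\max\{2,\,16\ell\ln T,\,G^2/L^2\}$.

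First, we prove that a linear decay with a geometric tail gives every node expected error $O(R\varepsilon_T)$ for convex objectives and $O(\varepsilon_T^2/\mu)$ for a strongly convex aggregate objective (Theorem 4.3). The constants are universal, and the domain may be unbounded in the convex case.

Second, we prove matching lower bounds for each individual network and every stepsize sequence (Theorem 5.3). Their constants depend only on the distance of the smallest eigenvalue of $W$ from $-1$. They are therefore universal whenever $W_{ii}\ge1/4$ for all $i$.

Third, we compare $\Lambda$ with the spectral gap (Proposition 2.5). The gap gives the exact order on vertex-transitive networks, so the factor $n^{13}$ for the ring becomes $\Theta(n^2)$. On other networks PDSG attains the centralized rates although the gap tends to zero.

**Table 1.** Worst-node error for $L=G$ and $T\ge\max\{2,16\ell\ln T\}$. Entries with $\Theta$ refer to the best schedule and assume $W_{ii}\ge1/4$.

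| Result | Convex, in units of $RG$ | Strongly convex, in units of $G^2/\mu$ |
|---|---|---|
| Bound of [25], dyadic schedule, best scale | $\sqrt{n/((1-\sigma)^5T)}$ | $n/((1-\sigma)^6T)$ |
| This paper, any network | $\Theta(\Lambda(T)+1/\sqrt T)$ | $\Theta(\Lambda(T)^2+1/T)$ |
| Consequence in terms of the gap | $O(1/\sqrt{(1-\sigma)T})$ | $O(1/((1-\sigma)T))$ |
| Vertex-transitive networks | $\Theta(1/\sqrt{(1-\sigma)T})$ | $\Theta(1/((1-\sigma)T))$ |
| Clique with a path, $1-\sigma=O(n^{-2/3})$ | $\Theta(1/\sqrt T)$ | $\Theta(1/T)$ |

**Related work.**

**Network dependence of subgradient methods.** Spectral-gap bounds for time-averaged iterates are classical [6, 12]. Olshevsky [15] proved asymptotic network independence for the stepsizes $t^{-b}$ with $1/2<b<1$, and showed that it fails for $b=1/2$ on a particular family of graphs. Finer effects of the topology are studied in [14] and, for smooth objectives, in [23]. Optimal complexities over broad classes of algorithms appear in [10, 22]. Our lower bounds concern the iteration (1.2), and other algorithms can be faster.

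**Decentralized last iterates.** The closest work is [25], which also reviews earlier nonergodic bounds with a logarithmic loss. The subsequent paper [24] obtains $O(\log T/T)$ on the whole space under growth conditions on the oracle. Neither paper identifies the optimal network dependence.

**Centralized last iterates and tools.** Standard stepsizes lose a logarithm [7]. Horizon-dependent schedules remove it [8], and linear decay is one such schedule [4, 11, 26]. Knowledge of the horizon is necessary for this [5, 9]. Our moving comparison point is related to that of [26]. Moreau envelopes serve as potentials in [3], and for last iterates in [16]. Smoothing a squared non-Euclidean norm to obtain a Lyapunov function is an idea from [2]. The profile $\Lambda$ encodes an $L^1$ version of the weak Poincaré inequalities of [21].

**Organization.** Section 2 defines the profile. Section 3 proves a one-step inequality and applies it to standard stepsizes. Section 4 analyzes the cooldown, Section 5 gives the lower bounds, and Section 6 concludes. Two proofs are deferred to the appendices.

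**Notation.** The Euclidean norm is $|\cdot|$. For stacked vectors $x=(x_1,\dots,x_n)$ we use the normalized quantities
$$
\langle x,y\rangle=\frac1n\sum_ix_i^{\mathsf T}y_i,\quad \|x\|_2^2=\langle x,x\rangle,\quad \|x\|_1=\frac1n\sum_i|x_i|,\quad \|x\|_\infty=\max_i|x_i|.
$$
Gradients of functions of stacked vectors refer to $\langle\cdot,\cdot\rangle$. A vector $z\in\mathbb R^p$ is identified with $(z,\dots,z)$, and $n\times n$ matrices act blockwise. We write $M=\mathbf 1\mathbf 1^{\mathsf T}/n$, $\bar x=n^{-1}\sum_ix_i$, and $\operatorname{dev}(x)=\|x-\bar x\|_1$. The letters $C,c$ denote positive universal constants that may change from line to line.

## 2. Preliminaries

**Definition 2.1.** A *mixing matrix* is a nonnegative, symmetric, doubly stochastic matrix $W$ that is positive exactly on the diagonal and on the edges of the graph. Its eigenvalues are $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n>-1$. Set
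$$
\sigma=\max\{|\lambda_2|,|\lambda_n|\},\qquad \beta=\min\{1,1+\lambda_n\},
$$
$$
\ell=\min\Big\{k\ge1:\ \max_i\sum_j\big|(W^k)_{ij}-\tfrac1n\big|\le\tfrac12\Big\}.
$$

If all $W_{ii}\ge1/4$, then $\beta\ge1/2$ by Gershgorin's theorem. The maximum in the definition of $\ell$ lies between $\sigma^k$ and $\sqrt n\,\sigma^k$. Hence
$$
\frac1{2(1-\sigma)}\le\ell\le\Big\lceil\frac{\ln(2\sqrt n)}{1-\sigma}\Big\rceil. \tag{2.1}
$$

Let $\mathcal F_t$ be the history before the oracle is called at iteration $t$. The following assumption is in force throughout. For $L=G$ it is the oracle assumption of [25].

**Assumption 2.2.** The initial iterates lie in $\Omega$. There are constants $0<L\le G$ such that all subgradients of each $f_i$ at points of $\Omega$ have norm at most $L$, and
$$
\hat g_i^t:=\mathbb E[g_i^t\mid\mathcal F_t]\in\partial f_i(x_i^t),\qquad \mathbb E[|g_i^t|^2\mid\mathcal F_t]\le G^2 .
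$$

The energy removed by one communication step is
$$
\mathcal E(y):=\|y\|_2^2-\|Wy\|_2^2=\frac1{2n}\sum_{i,j}(W^2)_{ij}|y_i-y_j|^2. \tag{2.2}
$$

**Definition 2.3.** The *network profile* is
$$
\Lambda(T):=\max\big\{\operatorname{dev}(\varphi):\ \varphi\in[-1,1]^n,\ \mathcal E(\varphi)\le1/T\big\}.
$$

**Lemma 2.4.**

1. $0<\Lambda(T)\le\min\{1,((1-\sigma^2)T)^{-1/2}\}$.
2. If $1\le N\le T$, then $\varepsilon_N\le\sqrt{T/N}\,\varepsilon_T$.
3. Every stacked vector $y$, in any dimension, satisfies
$$
\operatorname{dev}(y)\le6\Lambda(T)\sqrt{\|y\|_\infty^2+T\mathcal E(y)}. \tag{2.3}
$$

*Proof.* See Appendix A. ∎

**Proposition 2.5.**

1. If the permutations of the nodes that preserve $W$ act transitively, then $\Lambda(T)\ge\frac16(1+(1-\sigma^2)T)^{-1/2}$.
2. Let $m\ge1$ and $n\ge2m^3$. Take a clique on $n-m$ nodes with edge weights $1/(4(n-m))$. Attach to one of its nodes a path of $m$ further nodes with edge weights $1/4$. Then $\Lambda(T)\le8/\sqrt T$, while $1-\lambda_2\le3/(2m^2)$.

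*Proof.* (1) Let $\Pi$ be the orthogonal projector onto $\{v\perp\mathbf 1:W^2v=\sigma^2v\}$. By transitivity, all rows of $\Pi$ have the same nonzero norm. Let $y_i$ be the $i$th row, normalized. Then $\bar y=0$, $\operatorname{dev}(y)=\|y\|_\infty=1$, and $\mathcal E(y)=1-\sigma^2$. Now apply (2.3).

(2) All diagonal entries are at least $1/2$, so $W\succeq0$. If $\varphi_0$ is the mean of $\varphi$ over the clique, then
$$
4n\,\mathcal E(\varphi)\ge4n\langle\varphi,(I-W)\varphi\rangle=\sum_{i\in\text{clique}}(\varphi_i-\varphi_0)^2+\sum_{\text{path edges }ij}(\varphi_i-\varphi_j)^2.
$$
By Cauchy–Schwarz, the clique contributes at most $2\sqrt{\mathcal E(\varphi)}$ to $\|\varphi-\varphi_0\|_1$. Each path node has $|\varphi_j-\varphi_0|^2\le4n(m+1)\mathcal E(\varphi)$. Since $m^2(m+1)\le n$, the path also contributes at most $2\sqrt{\mathcal E(\varphi)}$. Thus $\operatorname{dev}(\varphi)\le2\|\varphi-\varphi_0\|_1\le8\sqrt{\mathcal E(\varphi)}$.

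For the eigenvalue bound, let $\varphi$ be the graph distance to the clique. Then $\langle\varphi,(I-W)\varphi\rangle=m/(4n)$ and $\|\varphi-\bar\varphi\|_2^2\ge(1-m/n)\|\varphi\|_2^2\ge m^3/(6n)$. The Rayleigh quotient gives the claim. ∎

## 3. Distance bounds with standard stepsizes

A few poorly connected nodes can dominate the mean squared distance to a solution while having little effect on $F$. We therefore measure distance by a smoothed squared $L^1$ norm,
$$
\Phi(d):=\min_b\Big\{\tfrac12\|d-b\|_2^2+\tfrac12\|b\|_1^2\Big\}.
$$
As a Moreau envelope, $\Phi$ is convex. Its gradient is $1$-Lipschitz and equals $d-b$ at the minimizing $b$. Consequently [1, Chapters 12 and 18],
$$
\tfrac12\|\nabla\Phi(d')-\nabla\Phi(d)\|_2^2\le\Phi(d')-\Phi(d)-\langle\nabla\Phi(d),d'-d\rangle\le\tfrac12\|d'-d\|_2^2. \tag{3.1}
$$

**Lemma 3.1.** Let $u=\nabla\Phi(d)$, and let $r\ge0$ be the unique solution of $r=n^{-1}\sum_i(|d_i|-r)_+$.

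1. We have $u_i=\omega_id_i$ with $\omega_i\in[0,1]$, and $\|u\|_\infty\le r$. Moreover, $\Phi(d)\le r^2$ and $\frac14\|d\|_1^2\le\Phi(d)\le\frac12\|d\|_1^2$.
2. If $|d_i'|\le|d_i|$ for all $i$, then $\Phi(d')\le\Phi(d)$.
3. $\Phi(Wd)\le\Phi(d)-\frac12\mathcal E(u)-\frac12\|\nabla\Phi(Wd)-Wu\|_2^2$.
4. If $d=\zeta+a+e$ with $\zeta\in\mathbb R^p$ and $\|a\|_\infty\le D$, then $r^2\le2|\bar u|^2+2D\operatorname{dev}(u)+2\|e\|_2^2$.

*Proof.* (1) Let $u_i'$ be the projection of $d_i$ onto the ball of radius $r$ about the origin, and put $b=d-u'$. Then $\|b\|_1=r$ and $\langle u',b\rangle=r^2$. For every $b'$,
$$
\tfrac12\|b'\|_1^2\ge r\|b'\|_1-\tfrac12r^2\ge\tfrac12\|b\|_1^2+\langle u',b'-b\rangle .
$$
So $b$ satisfies the optimality condition in the definition of $\Phi$. Hence $u=u'$ and $\Phi(d)=\frac12(\|u\|_2^2+r^2)\le r^2$. Also $\|d\|_1\le\|u\|_2+r\le2\sqrt{\Phi(d)}$. The candidate $d$ in the minimum gives the remaining bound.

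(2) Use the candidate $b_i'=(1-\omega_i)d_i'$ in the definition of $\Phi(d')$.

(3) By Birkhoff's theorem, $W=\sum_k\pi_kP_k$ is a convex combination of permutation matrices. We have $\Phi(P_kd)=\Phi(d)$ and $\nabla\Phi(P_kd)=P_ku$. With $v=\nabla\Phi(Wd)$, the left inequality in (3.1) gives
$$
\Phi(d)-\Phi(Wd)\ge\langle v,P_kd-Wd\rangle+\tfrac12\|P_ku-v\|_2^2 .
$$
Average over $k$. The linear terms cancel, and $\sum_k\pi_k\|P_ku-v\|_2^2=\mathcal E(u)+\|v-Wu\|_2^2$.

(4) Since $|\bar b|\le r$, $b=d-u$, and $\langle u-\bar u,u\rangle\ge0$,
$$
r^2=\langle u,b\rangle\le r|\bar u|+\langle u-\bar u,d\rangle\le r|\bar u|+D\operatorname{dev}(u)+r\|e\|_2 .
$$
It remains to use $r(|\bar u|+\|e\|_2)\le\frac12r^2+|\bar u|^2+\|e\|_2^2$. ∎

Communication thus dissipates the energy of the clipped vector $u$. Because $u$ is bounded, (2.3) applies to it, which leads to the one-step inequality.

**Lemma 3.2.** Let $z\in\Omega$ be $\mathcal F_t$-measurable and put $u=\nabla\Phi(x^t-z)$. Suppose $x^t=\zeta+a+e$ with $\mathcal F_t$-measurable terms, $\zeta\in\mathbb R^p$, and $\|a\|_\infty\le D$. Suppose also that $N\ge1$ and $\theta$ satisfy
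$$
\theta\ge1/N,\qquad \theta D\le3L\alpha_t,\qquad \alpha_t[F(z+\bar u)-F(z)]\ge4\theta|\bar u|^2. \tag{3.2}
$$
Then
$$
\mathbb E[\Phi(x^{t+1}-z)\mid\mathcal F_t]\le(1-\theta)\Phi(x^t-z)+4\theta\|e\|_2^2+CN\varepsilon_N^2\alpha_t^2 .
$$

*Proof.* Write $d=x^t-z$, $v=\nabla\Phi(Wd)$, and $\alpha=\alpha_t$, and let $r,\omega_i$ be as in Lemma 3.1. Projection does not increase any node's distance to $z$. Lemma 3.1(2) and (3.1) therefore give
$$
\mathbb E[\Phi(x^{t+1}-z)\mid\mathcal F_t]\le\Phi(Wd)-\alpha\langle v,\hat g^t\rangle+\tfrac12\alpha^2G^2. \tag{3.3}
$$
The points $z+u_i$ and $z+\bar u$ belong to $\Omega$. Convexity and the Lipschitz bound yield
$$
u_i^{\mathsf T}\hat g_i^t\ge\omega_i[f_i(x_i^t)-f_i(z)]\ge f_i(z+u_i)-f_i(z)\ge f_i(z+\bar u)-f_i(z)-L|u_i-\bar u| .
$$
Since $\|Wu-u\|_1\le2\operatorname{dev}(u)$, it follows that
$$
\langle v,\hat g^t\rangle\ge F(z+\bar u)-F(z)-3L\operatorname{dev}(u)-L\|v-Wu\|_2 .
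$$
Combine this with Lemma 3.1(3), the last condition in (3.2), and $\alpha L\|v-Wu\|_2\le\frac12\|v-Wu\|_2^2+\frac12\alpha^2G^2$. The right side of (3.3) is then at most
$$
\Phi(d)-4\theta|\bar u|^2-\tfrac12\mathcal E(u)+3\alpha L\operatorname{dev}(u)+\alpha^2G^2 .
$$
By Lemma 3.1(4) and $\theta D\le3L\alpha$, this is at most
$$
\Phi(d)-2\theta r^2-\tfrac12\mathcal E(u)+15\alpha L\operatorname{dev}(u)+4\theta\|e\|_2^2+\alpha^2G^2 .
$$
Finally, (2.3) and Young's inequality give
$$
15\alpha L\operatorname{dev}(u)\le\frac{r^2}{2N}+\tfrac12\mathcal E(u)+4050\,N\alpha^2L^2\Lambda(N)^2 .
$$
The claim follows because $2\theta r^2-r^2/(2N)\ge\theta r^2\ge\theta\Phi(d)$. ∎

If $F$ is $\mu$-strongly convex on $\Omega$, then for every $z\in\Omega$,
$$
\tfrac\mu2|z-z^*|^2\le F(z)-F^*\le L|z-z^*|,\qquad\text{so}\qquad|z-z^*|\le2L/\mu. \tag{3.4}
$$

**Proposition 3.3.** Let $F$ be $\mu$-strongly convex on $\Omega$, and let $\alpha_t=16/(\mu(t+1))$ for $1\le t\le N$. Then $\mathbb E\,\Phi(x^{N+1}-z^*)\le C\varepsilon_N^2/\mu^2$.

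*Proof.* Apply Lemma 3.2 with $z=\zeta=z^*$, $e=0$, $D=2L/\mu$, and $\theta=2/(t+1)$. The conditions (3.2) hold by (3.4). With $\Phi_t=\mathbb E\,\Phi(x^t-z^*)$, we obtain
$$
t(t+1)\Phi_{t+1}\le(t-1)t\,\Phi_t+CN\varepsilon_N^2/\mu^2 .
$$
Sum over $t=1,\dots,N$ and divide by $N(N+1)$. ∎

## 4. A cooldown with optimal network dependence

The cooldown has a length $N$, a scale $S>0$, and a tail parameter $\tau$ with $4\ell\le\tau\le N$. It is defined by
$$
\alpha_t=\frac{16S}N\,s_t,\qquad s_1=1,\qquad s_{t+1}=s_t-\min\Big\{\frac2N,\frac{s_t}\tau\Big\}. \tag{4.1}
$$
The stepsizes stay positive. They decrease linearly until their relative decrease reaches $1/\tau$, and geometrically afterwards. We also use (4.1) to define $\alpha_{N+1}$. Two properties are needed:
$$
s_{t-k}\le\tfrac43s_t\quad(0\le k\le\min\{\ell,t-1\}),\qquad s_{N+1}\le\exp(-N/(2\tau)). \tag{4.2}
$$
The first follows from $(1-1/\tau)^\ell\ge3/4$. For the second, fewer than $N/2$ steps can subtract $2/N$, and every other step multiplies $s_t$ by $1-1/\tau$.

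The next lemma splits the disagreement into a uniformly bounded part and a part with a small second moment.

**Lemma 4.1.** Suppose $\|x^1-z^*\|_\infty\le2LS$ almost surely, and use the stepsizes (4.1). For $1\le t\le N+1$ there is an $\mathcal F_t$-measurable decomposition $x^t=\zeta^t+a^t+e^t$ with $\zeta^t\in\mathbb R^p$ such that
$$
\|a^t\|_\infty\le D_t:=4L\ell\alpha_t+4LSs_t^2,\qquad\max_i\mathbb E|e_i^t|^2\le16\ell G^2\alpha_t^2 .
$$

*Proof.* See Appendix B. ∎

**Proposition 4.2.** Under the hypotheses of Lemma 4.1, every node $i$ satisfies
$$
\mathbb EF(x_i^{N+1})-F^*\le\frac{\mathbb E\,\Phi(x^1-z^*)}S+CS\Big(\varepsilon_N^2+L^2\exp\big(-\tfrac N{2\tau}\big)\Big).
$$

*Proof.* Put $w_t=1/(Ss_t^2)$ and define
$$
U_t:=\min_{z\in\Omega}\big\{F(z)-F^*+w_t\Phi(x^t-z)\big\}.
$$
The function minimized is continuous in $(x^t,z)$ and coercive in $z$. It therefore has an $\mathcal F_t$-measurable minimizer $z^t$ [20, Theorem 14.37]. Also $0\le U_t\le w_t\Phi(x^t-z^*)$, so $U_t$ is integrable.

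We apply Lemma 3.2 with $z=z^t$, the decomposition of Lemma 4.1, and $\theta_t=1-w_t/w_{t+1}$. Writing $\delta_t=\min\{2/(Ns_t),1/\tau\}$, we have $\theta_t=1-(1-\delta_t)^2\in[\delta_t,2\delta_t]$. Thus
$$
\frac1N\le\theta_t\le\min\Big\{\frac4{Ns_t},\frac2\tau\Big\},\qquad
\theta_tD_t\le\frac{8L\ell\alpha_t}\tau+\frac{16LSs_t}N\le3L\alpha_t .
$$
To check the last condition in (3.2), let $u=\nabla\Phi(x^t-z^t)$. The gradient of $z\mapsto\Phi(x^t-z)$ at $z^t$ is $-\bar u$. Optimality of $z^t$ gives
$$
F(y)-F(z^t)\ge w_t\,\bar u^{\mathsf T}(y-z^t)\qquad(y\in\Omega).
$$
Take $y=z^t+\bar u$ and note that $\alpha_tw_t=16/(Ns_t)\ge4\theta_t$. This verifies (3.2).

Now use $z^t$ as a candidate in the minimum defining $U_{t+1}$. We have $w_{t+1}(1-\theta_t)=w_t$ and
$$
4\theta_t\mathbb E\|e^t\|_2^2\le32G^2\alpha_t^2\le32N\varepsilon_N^2\alpha_t^2 .
$$
Lemma 3.2 and (4.2) therefore yield
$$
\mathbb EU_{t+1}\le\mathbb EU_t+CN\varepsilon_N^2\,w_{t+1}\alpha_t^2\le\mathbb EU_t+CS\varepsilon_N^2/N .
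$$
Summing over $t$ gives
$$
\mathbb EU_{N+1}\le\mathbb E\,\Phi(x^1-z^*)/S+CS\varepsilon_N^2. \tag{4.3}
$$

For the rest of the proof we omit the time index $N+1$. By Lemma 3.1(1),
$$
F(\bar x)-F(z)\le L\|x-z\|_1\le2L\sqrt{\Phi(x-z)}\le w\Phi(x-z)+L^2/w .
$$
Hence $F(\bar x)-F^*\le U+L^2Ss^2$. Lemma 4.1 and $\ell\le N/4$ give
$$
\mathbb E|x_i-\bar x|\le2D+8G\sqrt\ell\,\alpha\le40LSs+64SsG/\sqrt N .
$$
Multiplying by $L$ and using Young's inequality, we get $\mathbb E[F(x_i)-F(\bar x)]\le CS(L^2s+G^2/N)$. Combine these bounds with (4.3) and (4.2). ∎

**Theorem 4.3.** Let $4\ell\le\tau\le T/2$ and put $\hat\varepsilon=\varepsilon_T+L\exp(-T/(8\tau))$.

**Convex case.** Suppose $\|x^1-z^*\|_\infty\le R$ almost surely and $T\ge G^2/L^2$. Use (4.1) with $N=T$ and $S=2R/\hat\varepsilon$. Then
$$
\max_i\mathbb EF(x_i^{T+1})-F^*\le CR\hat\varepsilon .
$$

**Strongly convex case.** Suppose $F$ is $\mu$-strongly convex on $\Omega$. Use $\alpha_t=16/(\mu(t+1))$ for $\lfloor T/2\rfloor$ iterations, followed by (4.1) with $N=\lceil T/2\rceil$ and $S=1/\mu$. Then
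$$
\max_i\mathbb EF(x_i^{T+1})-F^*\le C\hat\varepsilon^{\,2}/\mu .
$$

If $T\ge\max\{2,16\ell\ln T\}$, then $\tau=T/(4\ln T)$ is admissible and gives $\hat\varepsilon\le2\varepsilon_T$.

*Proof.* In the convex case $\hat\varepsilon\le3L$, so $R\le2LS$. Since $\Phi(x^1-z^*)\le R^2/2$, Proposition 4.2 bounds the error by $R^2/(2S)+CS\hat\varepsilon^2\le CR\hat\varepsilon$.

In the strongly convex case, (3.4) supplies the hypothesis of Lemma 4.1 at the start of the cooldown. Propositions 3.3 and 4.2 bound the error by
$$
\frac C\mu\Big(\varepsilon_{\lfloor T/2\rfloor}^2+\varepsilon_{\lceil T/2\rceil}^2+L^2\exp(-T/(4\tau))\Big).
$$
Lemma 2.4(2) completes this case. For the last assertion, the stated $\tau$ lies in $[4\ell,T/2]$ and gives $\exp(-T/(8\tau))=1/\sqrt T$. ∎

**Remark 4.4.** With $\tau=T/(4\ln T)$, the strongly convex schedule uses only $\mu$ and $T$. In the convex case, the same proof allows $\hat\varepsilon$ to be replaced, in both $S$ and the bound, by any estimate in $[\hat\varepsilon,3L]$. Lemma 2.4(1) provides one from the spectral gap, so $\Lambda$ need not be computed.

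**Remark 4.5.** The condition $T\ge16\ell\ln T$ excludes no horizon at which the dyadic bounds of [25] have nontrivial order. If it fails, (2.1) gives $T\le Cn(1-\sigma)^{-2}$. The first row of Table 1 is then at least a constant multiple of the trivial bounds $GR$ and $2G^2/\mu$.

## 5. Lower bounds for every stepsize schedule

Fix a mixing matrix $W$, constants $0<L\le G$, a horizon $T\ge1$, and arbitrary stepsizes $\alpha_1,\dots,\alpha_T\ge0$. An *instance* consists of a domain, local objectives, an oracle satisfying Assumption 2.2, and a common initial point. Its *error* is $\max_i\mathbb EF(x_i^{T+1})-F^*$.

The network term comes from a pair of instances. A schedule that succeeds on the first must, on the second, drive the nodes close to their own local minimizers, where $F$ is large. The first instance uses a fresh coordinate at each step, as in [7].

**Lemma 5.1.** Let $\mu>0$ and $\eta=L\Lambda(T)$. There is an instance with exact subgradients, $\mu$-strongly convex local objectives, and $\operatorname{diam}\Omega\le\eta/\mu$ whose error is at least $c\beta^3\eta^2/\mu$.

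*Proof.* Put $r=\beta\eta/(96\mu)$ and $\rho=3r$, so that $\mu\rho\le L/2$. Both domains below have diameter at most $2\rho\le\eta/\mu$.

**Instance A.** Let $\Omega=\{z\in\mathbb R^{T+1}:z\le0,\ |z|\le\rho\}$, and let $\mathsf e_j$ denote the coordinate vectors. All nodes start at $-\rho\,\mathsf e_{T+1}$ and share the objective
$$
f(z)=\tfrac L2\max\{0,z_1,\dots,z_T\}+\tfrac\mu2|z|^2 .
$$
Its subgradients on $\Omega$ have norm at most $L$. At $z\in\Omega$ the oracle returns the subgradient $\mu z+\frac L2\mathsf e_j$, where $j\le T$ is the first index with $z_j=0$. If there is no such index, it returns $\mu z$.

All nodes have the same iterates. Projection onto $\Omega$ sets the positive coordinates to zero and then projects radially onto the ball. Each step thus creates at most one new nonzero coordinate, and the index $j$ exists at every $t\le T$. The squared norm $q_t$ of the iterate satisfies
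$$
q_1=\rho^2,\qquad q_{t+1}=\min\Big\{\rho^2,\ (1-\mu\alpha_t)_+^2q_t+\tfrac14L^2\alpha_t^2\Big\}. \tag{5.1}
$$
The error is $\mu q_{T+1}/2$. If $q_{T+1}\ge\beta r^2/160$, the lemma holds for this instance. Assume from now on that $q_{T+1}<\beta r^2/160$.

**Instance B.** Let $\varphi$ attain the maximum in Definition 2.3. Put $\psi=\beta\varphi/4$ and $y_i=r(\psi_i,1)\in\mathbb R^2$, so that $\mathcal E(y)\le\beta^2r^2/(16T)$. Take $\Omega=[-r,r]\times[0,r]$, start at the origin, and set
$$
f_i(z)=\tfrac L3|z_1-\psi_iz_2|+\tfrac\mu2|z-y_i|^2 .
$$
Here $\operatorname{diam}\Omega\le\rho$, and subgradients on $\Omega$ have norm at most $\sqrt2L/3+\mu\rho\le L$. Let $V_t=\|x^t-y\|_2^2\le\rho^2$. Since $y_i\in\Omega$ minimizes $f_i$ over $\mathbb R^2$, strong monotonicity gives $\langle g^t,x^t-y\rangle\ge\mu V_t$.

Write $\Delta=I-W$, so that $0\preceq\Delta\preceq(2-\beta)I$. Young's inequality with parameter $\beta/4$ gives
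$$
\|\Delta x^t+\alpha_tg^t\|_2^2\le(2-\tfrac\beta2)\langle x^t,\Delta x^t\rangle+\tfrac5\beta L^2\alpha_t^2 .
$$
Expanding $V_{t+1}\le\|x^t-y-\Delta x^t-\alpha_tg^t\|_2^2$, we obtain
$$
V_{t+1}\le(1-2\mu\alpha_t)V_t+\tfrac5\beta L^2\alpha_t^2-\tfrac\beta2\langle x^t,\Delta x^t\rangle+2\langle\Delta x^t,y\rangle .
$$
The last two terms total at most $\frac2\beta\langle y,\Delta y\rangle$. Since $\mathcal E(y)=\langle y,\Delta(I+W)y\rangle\ge\beta\langle y,\Delta y\rangle$, this is at most $r^2/(8T)$. Also $1-2\mu\alpha_t\le(1-\mu\alpha_t)_+^2$. Therefore
$$
V_{t+1}\le\min\Big\{\rho^2,\ (1-\mu\alpha_t)_+^2V_t+\frac5\beta L^2\alpha_t^2+\frac{r^2}{8T}\Big\}.
$$
Comparison with (5.1) shows by induction that $V_t\le\frac{20}\beta q_t+\frac{(t-1)r^2}{8T}$. Hence $V_{T+1}\le r^2/4$.

Some node therefore ends within distance $r/2$ of its own $y_i$, at a point $z$ with $z_2\ge r/2$. Since $\operatorname{dev}(z_2\psi)\le2\|z_2\psi-z_1\|_1$,
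$$
F(z)\ge\tfrac L3\|z_2\psi-z_1\|_1\ge\tfrac L6z_2\operatorname{dev}(\psi)\ge\frac{\beta\eta r}{48}=2\mu r^2 .
$$
On the other hand, $F^*\le F(0)\le\mu r^2$. The error of Instance B is at least $\mu r^2$. ∎

The next lemma gives the oracle term. It applies even when the noise is bounded and independent across nodes.

**Lemma 5.2.** Let $\mu>0$ and $\eta=\min\{L,G/\sqrt T\}$. There is an instance with $\mu$-strongly convex local objectives and $\operatorname{diam}\Omega\le\eta/\mu$ whose error is at least $c\eta^2/\mu$.

*Proof.* Put $\kappa=1/(2\sqrt T)$, $\rho=\eta/(8\mu)$, and $\Omega=\{z\in\mathbb R^2:|z_1|\le\kappa z_2,\ z_2\le\rho\}$. All nodes start at $(0,\rho)$ and have objective $\mu|z|^2/2$. The oracle returns $\mu z+(\pm G/2,0)$ with independent fair signs. Assumption 2.2 holds, and $\operatorname{diam}\Omega\le2\rho$.

Let $m_t$ be the smallest second coordinate among the nodes at time $t$. At any node, the point $v$ before projection satisfies
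$$
v_2\ge m_t-\alpha_t\mu\rho,\qquad|v_1|\ge\alpha_tG/2-\kappa\rho-\alpha_t\mu\kappa\rho .
$$
Let $z=\mathcal P_\Omega[v]$. If $z_2<\rho$, then $(\kappa\operatorname{sign}v_1,1)$ is a feasible direction at $z$, so its inner product with $v-z$ is nonpositive. Hence
$$
z_2\ge v_2+\kappa|v_1|-\kappa^2\rho\ge m_t-2\kappa^2\rho+\alpha_t(\kappa G/2-2\mu\rho)\ge m_t-\frac\rho{2T}.
$$
The final bound also holds when $z_2=\rho$. Thus $m_{T+1}\ge\rho/2$ on every sample path, and the error is at least $\mu\rho^2/8$. ∎

**Theorem 5.3.** Let $R,\mu>0$ and $\varepsilon=\min\{L,\varepsilon_T\}$. For every mixing matrix and every stepsize schedule, the following hold.

**Convex case.** Some instance with $\operatorname{diam}\Omega\le R$ has error at least $c\beta^3R\varepsilon$.

**Strongly convex case.** Some instance with $\mu$-strongly convex local objectives has error at least $c\beta^3\varepsilon^2/\mu$.

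Consequently, let $\mathrm{Err}_{\rm cvx}$ and $\mathrm{Err}_{\rm sc}$ be the infima over schedules of the worst-case errors, over all dimensions, in the two classes of Theorem 4.3. For $T\ge\max\{2,\,16\ell\ln T,\,G^2/L^2\}$,
$$
c\beta^3R\,\varepsilon_T\le\mathrm{Err}_{\rm cvx}\le CR\,\varepsilon_T,\qquad
c\beta^3\frac{\varepsilon_T^2}\mu\le\mathrm{Err}_{\rm sc}\le C\frac{\varepsilon_T^2}\mu. \tag{5.2}
$$

*Proof.* At least one of Lemmas 5.1 and 5.2 has $\eta\ge\varepsilon/2$. Apply that lemma with the given $\mu$ in the strongly convex case, and with $\mu=\eta/R$ in the convex case. If $T\ge G^2/L^2$, then $\varepsilon_T\le2L$, so $\varepsilon\ge\varepsilon_T/2$. Theorem 4.3 supplies the upper bounds in (5.2). ∎

It remains to explain the condition on the mixing time. Let $H_B$ be the hitting time of a set $B$ for the Markov chain with transition matrix $W$, and put
$$
h(T)=\max\{\mathbb P_i(H_B\ge T):\ 1\le i\le n,\ |B|\ge n/4\}.
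$$

**Proposition 5.4.** For every schedule, the worst-case errors in the two classes are at least $LRh(T)/8$ and $L^2h(T)/(64\mu)$. If all $W_{ii}\ge1/2$, then $h(T)\ge\lambda_2^T$, and $h(T)>1/2$ whenever $T<c\ell$.

*Proof.* Let $B$ attain $h(T)$. Take $\Omega=[0,\rho]$ and start at $\rho$. Set $f_j(z)=Lz/2+2\mu z^2$ for $j\in B$, and $f_j=0$ otherwise. Use $\mu=0$, $\rho=R$ in the convex case and $\rho=L/(8\mu)$ in the strongly convex case. Then $F$ is $\mu$-strongly convex and $F(z)-F^*\ge Lz/8$. Nodes outside $B$ only average, so induction gives $x_i^{t+1}\ge\rho\,\mathbb P_i(H_B\ge t)$. This proves the error bounds.

Now suppose all $W_{ii}\ge1/2$, so that $\lambda_2\ge0$. Choose an eigenvector $\psi$ for $\lambda_2$ such that $\max_i\psi_i=1$ and $B=\{i:\psi_i\le0\}$ has at least $n/2$ elements. Induction gives $\mathbb P_i(H_B\ge t)\ge\lambda_2^t\psi_i$, whence $h(T)\ge\lambda_2^T$.

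If $h(T)\le1/2$, the Markov property gives $\mathbb E_iH_B\le2T$ for all $i$ and all $|B|\ge n/4$. Peres and Sousi [17, Theorem 1.1] proved that, for an irreducible reversible chain $P$, the mixing time of $(I+P)/2$ is at most a universal constant times the largest expected $P$-hitting time of a set of stationary mass at least $1/4$. Apply this to $P=2W-I$, whose expected hitting times are half those of $W$. It gives $\ell\le CT$. ∎

For such weights, no schedule improves on the trivial order before time $c\ell$. The extra logarithm in the horizon condition cannot be dropped in general either. On the network of Proposition 2.5(2), the chain reaches the clique and is resampled uniformly there in expected time $O(m^2)$, so $\ell=O(m^2)$. For $L=G$ and $T=\lceil m^2(\ln m)/6\rceil$, we have $\lambda_2^T\ge cm^{-1/2}$ for $m\ge2$, whereas $\varepsilon_T/L\le9/\sqrt T=o(1/m)$.

## 6. Conclusion

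After a burn-in of order $\ell\ln T$, the quantity $L\Lambda(T)+G/\sqrt T$ determines the best last-local-iterate error of PDSG in both problem classes. Cooldown stepsizes can therefore be made optimal in the network as well as in the horizon. The spectral gap describes this dependence exactly on vertex-transitive networks and can overstate it polynomially elsewhere. Two cases remain open: horizons between $c\ell$ and $16\ell\ln T$, and nearly periodic matrices, for which the two sides of (5.2) differ by a power of $\beta$.

## Appendix A. Proof of Lemma 2.4

(1) A small multiple of any nonconstant vector is feasible, so $\Lambda(T)>0$. For feasible $\varphi$, we have $\operatorname{dev}(\varphi)\le\|\varphi-\bar\varphi\|_2\le1$ and $\mathcal E(\varphi)\ge(1-\sigma^2)\|\varphi-\bar\varphi\|_2^2$.

(2) If $\varphi$ is feasible for $\Lambda(N)$, then $\sqrt{N/T}\,\varphi$ is feasible for $\Lambda(T)$.

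(3) Rescaling shows that every $\varphi\in[-1,1]^n$ satisfies
$$
\operatorname{dev}(\varphi)\le\Lambda(T)\sqrt{1+T\mathcal E(\varphi)}. \tag{A.1}
$$
We reduce to this case with random Fourier features [18]. Assume $r=\|y\|_\infty>0$. Let $\xi$ be a standard Gaussian vector, let $\omega$ be independent and uniform on $[0,2\pi]$, and put $\varphi_i=\sin(\xi^{\mathsf T}y_i/r+\omega)$. Since the sine is $1$-Lipschitz, (2.2) gives $\mathbb E\,\mathcal E(\varphi)\le\mathcal E(y)/r^2$.

Let $\delta=|y_i-y_j|/(2r)\le1$, and let $Z$ be standard normal. The formula for a difference of sines and the inequality $|\sin t|\ge|t|-|t|^3/6$ give
$$
\mathbb E|\varphi_i-\varphi_j|=\frac4\pi\mathbb E|\sin(\delta Z)|\ge\frac4\pi\sqrt{\frac2\pi}\Big(\delta-\frac{\delta^3}3\Big)\ge\frac{|y_i-y_j|}{3r}.
$$
Therefore
$$
\operatorname{dev}(y)\le\frac1{n^2}\sum_{i,j}|y_i-y_j|\le\frac{3r}{n^2}\sum_{i,j}\mathbb E|\varphi_i-\varphi_j|\le6r\,\mathbb E\operatorname{dev}(\varphi).
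$$
Now (A.1) and Jensen's inequality yield (2.3). ∎

## Appendix B. Proof of Lemma 4.1

For a random stacked vector, write $[e]=\max_i(\mathbb E|e_i|^2)^{1/2}$. By Minkowski's inequality, $W$ does not increase $[\cdot]$, and $W^\ell-M$ reduces it by a factor of at least two. The same statements hold for $\|\cdot\|_\infty$.

Fix $t$ and put $k=\min\{\ell,t-1\}$. Define an auxiliary sequence, driven by the conditional mean subgradients at the true iterates:
$$
y^{t-k}=x^{t-k},\qquad y_i^{j+1}=\mathcal P_\Omega\big[(Wy^j)_i-\alpha_j\hat g_i^j\big]\quad(t-k\le j<t).
$$
Since $(Wy^j)_i\in\Omega$, we have $\|y^{j+1}-Wy^j\|_\infty\le L\alpha_j$. The vector $x^j-y^j$ is $\mathcal F_j$-measurable, and $g^j-\hat g^j$ is conditionally centered. Nonexpansiveness of the projection thus gives
$$
[x^{j+1}-y^{j+1}]^2\le[x^j-y^j]^2+G^2\alpha_j^2 .
$$
Put $a'=y^t-W^kx^{t-k}$ and $e'=x^t-y^t$. By (4.2),
$$
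x^t=W^kx^{t-k}+a'+e',\qquad\|a'\|_\infty\le\tfrac43L\ell\alpha_t,\qquad[e']\le\tfrac43G\sqrt\ell\,\alpha_t .
$$

If $t\le\ell$, take $\zeta^t=z^*$, $a^t=W^{t-1}(x^1-z^*)+a'$, and $e^t=e'$. The required bounds hold because $s_t\ge3/4$, and hence $2LS\le4LSs_t^2$.

If $t>\ell$, take $\zeta^t=\bar x^{t-\ell}$ and
$$
a^t=(W^\ell-M)a^{t-\ell}+a',\qquad e^t=(W^\ell-M)e^{t-\ell}+e' .
$$
By induction and (4.2),
$$
\|a^t\|_\infty\le\big(\tfrac83+\tfrac43\big)L\ell\alpha_t+\tfrac{32}9LSs_t^2\le D_t,\qquad[e^t]\le\big(\tfrac83+\tfrac43\big)G\sqrt\ell\,\alpha_t=4G\sqrt\ell\,\alpha_t .
$$
This proves the lemma. ∎
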